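# Deterministic Acceleration of the Linearized Douglas–Rachford Method for Affine Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linearized Douglas–Rachford method with a self-adaptive (Polyak) stepsize for consistent split feasibility problems with affine sets in Hilbert spaces. Given a relative tolerance $\varepsilon$ and any interval containing $1$ in its interior, we construct a deterministic sequence of relaxation parameters in that interval which does not depend on the problem. With this sequence, the method reaches the tolerance in $O(\sqrt{\kappa_\varepsilon}\,\ln(2\kappa_\varepsilon)\ln(1/\varepsilon))$ iterations in exact arithmetic, where $\kappa_\varepsilon$ is the smaller of the condition number and $1/\varepsilon$. We assume that a fraction $\varepsilon$ of the squared initial error lies near the top of its spectrum; in finite dimensions, every starting point has this property for all small $\varepsilon$. Conversely, every sequence in a compact subinterval of $(0,1)$ or of $(1,2)$ needs order $\kappa_\varepsilon$ iterations on a planar problem, from a starting point with the same property. For parameters bounded away from the endpoints, enlarging their range from $(0,1)$ to $(0,2)$ therefore gives a quadratic speed-up, up to logarithms.

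**Keywords:** split feasibility problem; Douglas–Rachford splitting method with linearization; self-adaptive stepsize; over-relaxation; acceleration

**MSC:** 47J25; 65F10; 65K05; 90C25

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find}\quad x\in C\quad\text{such that}\quad Ax\in Q. \tag{1}$$

We suppose that its solution set $\Gamma$ is nonempty, and we measure infeasibility by

$$p(x)=\tfrac12\|x-P_Cx\|^2+\tfrac12\|(I-P_Q)Ax\|^2 .$$

Byrne's CQ algorithm [2] needs $\|A\|$. López et al. [3] removed this requirement with a self-adaptive stepsize of Polyak's type [4]. By linearizing the Douglas–Rachford method, Hu, Dong, Tang and Rassias [5] obtained the general scheme

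$$x^{k+1}=x^k-\alpha_k\big[(x^k-P_Cx^k)+\lambda_kA^*(I-P_Q)Ax^k\big]. \tag{2}$$

Its self-adaptive form with $\lambda_k\equiv1$ is

$$x^{k+1}=x^k-\tau_k\nabla p(x^k),\qquad \tau_k=\sigma_k\frac{2p(x^k)}{\|\nabla p(x^k)\|^2}, \tag{3}$$

where $\sigma_k$ is the *relaxation parameter*. For $\sigma_k\in(0,1)$, this is the method of Wang [6]. Tang et al. [7] gave the two terms of (2) separate stepsizes, again with parameters in $(0,1)$; their method coincides with (3) when $C=\mathcal H_1$. In [5], this range was enlarged to $(0,2)$. The larger range did better in experiments, but the authors left open which is better in theory, and they asked about other choices of the parameters.

On a problem with condition number $\kappa$, the usual analysis of (3) gives order $\kappa$ iterations per digit in either range. He et al. [8] showed that this is sharp for every constant relaxation. For $\sigma_k\equiv1$, the cause is the zigzag described by Akaike [9]. Relaxation often helps greatly in computations [10–12], but, to our knowledge, no prescribed sequence $\{\sigma_k\}$ was known to improve the order $\kappa$.

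The familiar ways of reaching order $\sqrt\kappa$ change the algorithm. Conjugate gradients store an extra direction, and Chebyshev stepsizes [13] need spectral bounds, which must be known or estimated during the run [14]. Silver stepsizes, which give a partial acceleration for general smooth convex functions, also use the smoothness constant [15]. For a method that reuses earlier stepsizes, Gu [16] recently proved very fast asymptotic convergence from almost every starting point in finite dimensions.

In this article, we show that for affine $C$ and $Q$ the scheme (3) is accelerated by the relaxation parameters alone, provided that they may lie on both sides of $1$.

- If an interval $J$ contains $1$ in its interior, then a sequence in $J$, depending only on $J$ and the tolerance, gives order $\sqrt\kappa$ up to logarithms (Theorem 1). The interval $J=[0.99,1.01]$ is allowed. The bound is non-asymptotic and independent of the dimension, and it has a counterpart for ill-posed problems. It assumes that the initial error is not almost orthogonal to the top of its spectrum; see (7).
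- If a compact interval $J\subset(0,2)$ does not contain $1$, then every sequence in $J$ needs order $\kappa$ iterations in the worst case, even under that assumption (Theorem 2).

The construction uses three older ideas. A constant over-relaxation drives the normalized error to a fixed two-point distribution, at which convergence is slowest [11]. An occasional short step breaks the zigzag, as in Pierra's centering [17] and in [14,18]. Stepsizes should be the reciprocal roots of a Chebyshev-like polynomial [13]. Our observation is that the slow two-point state is nearly the same for all ill-conditioned problems. From this state, a prescribed short step forces the next self-adaptive stepsize to be a prescribed multiple of the reciprocal of the unknown largest spectral value.

The article is organized as follows. Section 2 contains notation and two lemmas. Section 3 defines the relaxation sequence, and Section 4 proves the accelerated bound. Section 5 gives the lower bounds. Section 6 lists what remains open.

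## 2. Preliminaries

From now on, $C$ and $Q$ are closed affine subspaces and $x^0\notin\Gamma$. Let $\Pi_C$ and $\Pi_Q$ be the orthogonal projectors onto $(C-C)^\perp$ and $(Q-Q)^\perp$. Put $M=\Pi_C+A^*\Pi_QA$ and $x^*=P_\Gamma x^0$. Then

$$\nabla p(x)=M(x-x^*),\qquad 2p(x)=\langle M(x-x^*),x-x^*\rangle,\qquad \Gamma=x^*+\ker M .$$

We use the following notation:

- $R=\|x^0-x^*\|$, and $\nu$ is the spectral probability measure of $M$ at the unit vector $(x^0-x^*)/R$;
- $L=\max\operatorname{supp}\nu$, so that $0<L\le\|M\|\le1+\|A\|^2$;
- $\kappa=L/\min\operatorname{supp}\nu\in[1,\infty]$, and $\kappa_\varepsilon=\min\{\kappa,1/\varepsilon\}$;
- $N(\varepsilon)$ is the first $k$ with $2p(x^k)\le\varepsilon LR^2$.

The number $\kappa$ is at most the condition number of $M$ on $(\ker M)^\perp$. The scheme (3) is invariant under rescaling of $M$ and of $x-x^*$. **In all lemmas and proofs, we therefore take $L=R=1$.** Define

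$$\pi_k(t)=\prod_{i<k}(1-\tau_it),\qquad \mu_k(dt)=t\,\pi_k(t)^2\,\nu(dt),$$

$$E_k=\mu_k([0,1]),\qquad a_k=\frac1{E_k}\int t\,d\mu_k .$$

**Lemma 1.** *Let $\sigma_k\in(0,2)$ for all $k$. Then $E_k=2p(x^k)$ and, as long as $E_k>0$,*

$$\tau_k=\frac{\sigma_k}{a_k}\ge\sigma_k,\qquad \|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2-\sigma_k(2-\sigma_k)\frac{E_k}{a_k}. \tag{4}$$

*In particular,*

$$E_k\le\int\pi_k^2\,d\nu\le1. \tag{5}$$

**Proof.** We have $x^k-x^*=\pi_k(M)(x^0-x^*)$. Hence $\|x^k-x^*\|^2=\int\pi_k^2\,d\nu$, $2p(x^k)=E_k$ and $\|\nabla p(x^k)\|^2=a_kE_k$, with $0<a_k\le1$. Expanding the square in (3) gives (4), and (5) follows. □

The next lemma concerns a perturbed form of Euler's product for the sine. It replaces the Chebyshev polynomial in our analysis.

**Lemma 2.** *There is an absolute constant $\theta\in(0,1/100]$ with the following property. Let $m\ge2$, let $|b_j-j|\le\theta$ for $1\le j\le m$, and put*

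$$f_j(x)=\big|1-x^2/b_j^2\big|\,e^{-28x^2/m^2}.$$

*Then, for $x\ge0$ and $1\le i\le m$,*

$$\prod_{j=i}^mf_j(x)\le1,\qquad \prod_{j=1}^mf_j(x)\le e^{-\min\{x^2,1\}/5}.$$

**Proof.** Let $P(x)=\prod_{j=1}^m|1-x^2/b_j^2|$. We first prove

$$P(x)\le\exp\big(14x^2/m-\min\{x^2,1\}/5\big). \tag{6}$$

If $x\le1$, every factor is at most $1$, and the second factor is at most $e^{-x^2/5}$. If $x\ge m/2$, then

$$P(x)\le\prod_{j\ge1}\Big(1+\frac{4x^2}{j^2}\Big)=\frac{\sinh2\pi x}{2\pi x}\le e^{4\pi x^2/m},$$

which gives (6) because $x^2/m\ge1/2$.

Now let $1<x<m/2$. By continuity, we may suppose that $x$ is not an integer. Since $|j^{-2}-b_j^{-2}|\le3\theta j^{-3}$,

$$\Big|1-\frac{x^2}{b_j^2}\Big|\le\Big|1-\frac{x^2}{j^2}\Big|(1+3\theta d_j),\qquad d_j=\frac{x}{j|j-x|}.$$

Let $l$ be an integer nearest to $x$. Then $|\sin\pi x|(1+3\theta d_l)\le1+15\theta$. Moreover, $d_j\le1/j+1/|j-x|$ for $j\le2x$, and $d_j\le2x/j^2$ for $j>2x$. Thus $\sum_{j\ne l}d_j\le K\ln(1+x)$ with an absolute constant $K$. Euler's product gives

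$$\prod_{j\le m}\Big|1-\frac{x^2}{j^2}\Big|\le\frac{|\sin\pi x|}{\pi x}e^{2x^2/m}.$$

If $3K\theta\le1$, it follows that

$$P(x)\le1.15\,\frac{1+x}{\pi x}\,e^{2x^2/m}\le e^{-1/5}e^{2x^2/m}.$$

This proves (6), and with it the second assertion.

For the first assertion, suppose that $i>m/2$. Then $|1-x^2/b_j^2|\le e^{5x^2/m^2}$ for $j\ge i$, so each $f_j(x)\le1$. The same conclusion holds for any $i$ if $x^2\le2b_i^2$. In the remaining case, the factors of $P(x)$ with $j<i$ exceed $1$, and $m-i+1\ge m/2$. Hence $\prod_{j\ge i}f_j(x)\le P(x)e^{-14x^2/m}\le1$. □

## 3. The Linearized Method with Prescribed Relaxations

Fix $s\in(1,2)$ and an integer $n\ge1$. Define

$$Z_0=\sqrt{\frac{s}{2-s}},\qquad Z_{i+1}=sZ_i+\frac{s-1}{Z_i},\qquad Z=Z_n .$$

For integers $1\le j\le m$, put

$$\delta_{m,j}=\frac jZ\sqrt{\frac{s}{16m^2-sj^2}},\qquad \sigma_{m,j}=\frac{Z^2}{1+Z^2}\,(1-\delta_{m,j}).$$

In Algorithm 1, a "step" is one iteration of (3). The algorithm stops if $p(x^k)=0$.

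---

**Algorithm 1** Linearized Douglas–Rachford method with prescribed relaxations.

**Step 0.** Input $x^0\in\mathcal H_1$, $\varepsilon\in(0,1/2]$ and a constant $D>0$. Set $B:=\lceil D\ln(1/\varepsilon)\rceil$ and $m:=2$.

**Step 1** (warm-up). Take $B$ steps with relaxation $s$.

**Step 2** (stage $m$). Perform $B$ sweeps. A *sweep* consists of the cycles $(m,j)$ for $j=m,m-1,\dots,1$. The *cycle* $(m,j)$ consists of

- (a) $2n$ steps with relaxations $1,s,1,s,\dots,1,s$;
- (b) one step with relaxation $\sigma_{m,j}$;
- (c) $\lceil D(m/j+\ln m)\rceil$ steps with relaxation $s$.

**Step 3.** Set $m:=2m$ and go to Step 2.

---

**Remark 1.** *The relaxations depend only on $s,n,D$ and $\varepsilon$. Since $Z\ge s^n$, $\delta_{m,j}\le1/(2Z)$ and $1/(1+Z^2)\le1/(2Z)$, they all lie in $[1-s^{-n},s]$. Any interval with $1$ in its interior contains such an interval: first choose $s$, and then $n$.*

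**Remark 2.** *To see the idea, suppose that $\mu_k$ is concentrated at $1$ and very near $0$, with mass ratio $z^2$. Then a step has length $\tau=\sigma(1+z^{-2})$, and it maps $z$ to $|(\sigma-1)z+\sigma/z|$. For $\sigma=s$, this map attracts every $z>0$ to $Z_0$, where $\tau=2$. Part (a) moves $Z_0$ to $Z$, and part (b) moves $Z$ to $Z\delta_{m,j}$. The first step of (c) then has length $(4m/j)^2$, and the remaining steps restore $Z_0$. A sweep therefore applies the product of Lemma 2 to the lower part of the spectrum. Section 4 proves that a general measure behaves in the same way.*

## 4. Convergence Analysis

In this section, $\{x^k\}$ is generated by Algorithm 1. We assume that

$$\nu\big([(1-w)L,\,L]\big)\ge\varepsilon,\qquad\text{where } w=c_*/\sqrt{\kappa_\varepsilon}. \tag{7}$$

The letters $c$ and $K$, and the constants in $O(\cdot)$, denote positive numbers that depend only on $s$ and $n$. They may change from line to line. We choose a large number $\Lambda$ in terms of $s$ and $n$. We then choose $c_*$ small and $D$ large in terms of $s,n$ and $\Lambda$. Stage $m$ is analyzed at the *scale*

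$$v=\frac1{\Lambda m},$$

and the warm-up at the scale $v=1/(2\Lambda)$. In particular, $v$ and $w$ can be taken as small as needed. All indices in Lemmas 3–7 are smaller than $N(\varepsilon)$, so that

$$\varepsilon<E_k\le1 .$$

Call step $k$ *balanced* if $|\tau_k-2|\le(2-s)/10$. Put

$$\varphi_k=\begin{cases}1,&\text{if step $k$ is balanced},\\ -1/\operatorname{dist}\big(1/\tau_k,[1-w,1]\big),&\text{otherwise},\end{cases}\qquad \Theta_k=\sum_{i<k}\varphi_i,$$

with $-1/0=-\infty$. A step with relaxation $s$ has $1/\tau_k\le1/s$, and hence $\varphi_k\ge-K$.

**Lemma 3.** *The following hold.*

(i) *If step $k$ is balanced, then $|1-\tau_kt|\le e^{-t}$ for $t\in[0,1/2]$.*

(ii) *If $v\ge2w$ and $\Theta_k\ge0$, then $\mu_k([1/2,1-v])\le\varepsilon^{-1}e^{-v\Theta_k}$.*

**Proof.** (i) We have $-0.05\le1-\tau_kt\le1-t$.

(ii) Let $1/2\le t\le t'$ and $t'\in[1-w,1]$. We claim that, for $i<k$,

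$$|1-\tau_it|\le e^{-\varphi_i(t'-t)}\,|1-\tau_it'| .$$

For an unbalanced step with $r=1/\tau_i$, this follows from $|r-t|/|r-t'|\le1+(t'-t)/|r-t'|$. For a balanced step, $\tau_it'-1\ge0.7$. The ratio $|1-\tau_it|/|1-\tau_it'|$ is then at most $1-(t'-t)$ if $\tau_it\ge1$, and at most $0.05/0.7$ otherwise. This proves the claim.

By (5) and (7), some $t'\in[1-w,1]$ satisfies $\pi_k(t')^2\le1/\varepsilon$. For $t\in[1/2,1-v]$, we have $t'-t\ge v/2$, and so $\pi_k(t)^2\le\varepsilon^{-1}e^{-v\Theta_k}$. Integration gives (ii). □

Call the index $k$ *clean* at scale $v$ if $\mu_k([v^2,1-v])\le v^2E_k$. Define

$$z_k^2=\frac{\mu_k((1-v,1])}{\mu_k([0,v^2))},\qquad u_k=\frac{z_k^2}{1+z_k^2},\qquad \zeta_k=\ln\frac{z_k}{Z_0},$$

where $z_k\in[0,\infty]$, and $u_k=1$ if $z_k=\infty$. At a clean index, splitting the integral that defines $a_k$ into three parts gives

$$(1-2v)u_k\le a_k\le u_k+2v^2 . \tag{8}$$

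If $0<z_k<\infty$, the mean value theorem for integrals gives

$$z_{k+1}=z_k\frac{|1-\tau_kt_1|}{|1-\tau_kt_0|}\quad\text{for some } t_1\in[1-v,1],\ t_0\in[0,v^2]. \tag{9}$$

In each use of (9) below, $\tau_kv^2\le1/2$.

**Lemma 4.** *There is $K_0\ge1$, depending only on $s$, with the following property. Suppose that the indices $k,\dots,k+l-1$ are clean, that their steps have relaxation $s$, and that $\frac12\sqrt{s-1}\le z_k<\infty$. Then these steps have length at most $K$, and at most $K(1+|\zeta_k|)$ of them are unbalanced. If $l\ge K(|\zeta_k|+\ln(1/v))$, then $|\zeta_{k+l}|\le K_0v$.*

**Proof.** Consider one of these steps, with $\frac12\sqrt{s-1}\le z_i<\infty$. Then $u_i\ge c$, so (8) gives

$$\tau_i=s(1+z_i^{-2})(1+O(v))\le K .$$

Since $s(1+Z_0^{-2})=2$, we also get $|\tau_i-2|\le K(|\zeta_i|+v)$. Since $s(1+z_i^{-2})-1\ge s-1$, Equation (9) gives

$$z_{i+1}=g(z_i)(1+O(v)),\qquad g(z)=(s-1)z+s/z .$$

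As $g\ge2\sqrt{s(s-1)}$, the lower bound on $z_i$ propagates. We have $g(Z_0)=Z_0$ and

$$\frac{d\ln g}{d\ln z}=\frac{(s-1)z^2-s}{(s-1)z^2+s}\in(-1,1).$$

The modulus of this derivative is at most $1-c$ when $|\ln(z/Z_0)|\le1$. Therefore,

$$|\zeta_{i+1}|\le|\zeta_i|-c\min\{1,|\zeta_i|\}+Kv .$$

For small $v$, the bound $|\zeta_i|\le1$ holds after at most $1+2|\zeta_k|/c$ steps. After $j$ further steps, $|\zeta|\le(1-c)^j+Kv/c$. All assertions follow. □

**Definition 1.** *The index $k$ is* ready *at scale $v$ if $v\ge2w$ and*

$$|\zeta_k|\le4K_0v, \tag{10}$$

$$\mu_k([v^2,1/2])\le(\varepsilon v)^q,\qquad v\Theta_k\ge q\ln\frac1{\varepsilon v}. \tag{11}$$

Here $q\ge3$ depends only on $s$ and $n$; it is fixed in the proof of Lemma 6. By Lemma 3 (ii), the conditions $v\ge2w$ and (11) give $\mu_k([v^2,1-v])\le\varepsilon v^2$. Hence they imply that $k$ is clean.

**Lemma 5.** *If $B<N(\varepsilon)$, then the index $B$ is ready at scale $v=1/(2\Lambda)$.*

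**Proof.** Let $T_k=\mu_k([1-w,1])$. Then $T_0\ge\varepsilon/2$ and $T_k\le1$. For $k<B$, we have $\tau_ka_k=s$ and $\tau_k\ge s$. Using $t^2\le t$, we obtain

$$E_{k+1}\le\big(1+s(\tau_k-2)\big)E_k,$$

$$T_{k+1}\ge\big(\tau_k(1-w)-1\big)^2T_k\ge e^{-Kw}(\tau_k-1)^2T_k .$$

For $\tau\ge s$, put

$$h(\tau)=s\ln(\tau-1)-\ln\big(1+s(\tau-2)\big).$$

The two estimates give

$$\sum_{k<B}h(\tau_k)\le\frac s2\ln\frac{T_B}{T_0}-\ln\frac{E_B}{E_0}+KBw\le K\Big(\ln\frac1\varepsilon+Bw\Big).$$

Because $s>1$, Bernoulli's inequality shows that $h\ge0$, with equality only at $\tau=2$. Also, $h(\tau)/\ln\tau\to s-1$ as $\tau\to\infty$. Thus $h(\tau_k)\ge c\ln(1+\tau_k)$ at every unbalanced step, and

$$H:=\sum_{k<B\ \text{unbalanced}}\ln(1+\tau_k)\le K(D^{-1}+c_*)B .$$

There are at most $2H$ unbalanced steps. By the choice of $D$ and $c_*$, the ratio $H/B$ is as small as we wish compared with $v^2$. For $B/2\le k\le B$, we therefore have $\Theta_k\ge B/4$ and, by Lemma 3 (i),

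$$|\pi_k(t)|\le e^{H-v^2(k-2H)}\le e^{-v^2B/4}\qquad(v^2\le t\le1/2).$$

For large $D$ and small $c_*$, we have $v\ge2w$, and all these indices satisfy (11). They are therefore clean.

Some step $k\in[B/2,3B/4]$ is balanced. At this step, $a_k=s/\tau_k\in[0.47,1-c]$, so (8) gives $1/2\le z_k\le K$. Lemma 4, applied to the remaining steps of the warm-up, gives $|\zeta_B|\le K_0v$ for large $D$. □

The next lemma shows that one cycle produces one prescribed root and then restores the state.

**Lemma 6.** *Suppose that the cycle $(m,j)$ leads from an index $k$, ready at scale $v=1/(\Lambda m)$, to an index $k'<N(\varepsilon)$. Then*

$$|\zeta_{k'}|\le K_0v,\qquad \Theta_{k'}\ge\Theta_k+m/j .$$

*Moreover, there is $r>0$ with $|4m\sqrt r-j|\le\theta$ such that*

$$|\pi_{k'}(t)|\le|1-t/r|\,e^{-448t}\,|\pi_k(t)|\qquad(0\le t\le1/2). \tag{12}$$

**Proof.** Write $y=j/(4m)$ and $\delta=\delta_{m,j}$. Then

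$$\frac{\Lambda v}4\le y\le\frac14,\qquad Z\delta=\frac{\sqrt s\,y}{\sqrt{1-sy^2}}\in[y,1.6y].$$

We first estimate each step under the assumption that its index, and all earlier indices of the cycle, are clean. We verify this assumption afterwards.

*Part (a).* Consider the map $z\mapsto(\sigma-1)z+\sigma/z$. With the relaxations $1,s,\dots,1,s$, its orbit is $Z_0,1/Z_0,Z_1,\dots,Z_n$. Along this finite orbit, $\sigma(1+z^{-2})\in[1+c,K]$. By (8)–(10) and induction over the $2n$ steps, the actual values of $z_i$ and $\tau_i$ differ from these by $O(v)$. Hence each step has $\tau_i\le K$ and $\varphi_i\ge-K$. At the index $l=k+2n$, we have $z_l=Z+O(v)$.

*Part (b).* By (8), $a_l=Z^2/(1+Z^2)+O(v)$, and so $\tau_l=1-\delta+O(v)$. For large $\Lambda$, this gives $0<\tau_l\le1-\delta/2$. Hence $|1-\tau_lt|\le1$ on $[0,1]$, and $\varphi_l\ge-2/\delta\ge-K/y$. By (9),

$$z_{l+1}=Z\delta+O(v).$$

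*The first step of part (c).* The function $z/\sqrt{1+z^2}$ is $1$-Lipschitz, so $\sqrt{u_{l+1}}=\sqrt s\,y+O(v)$. By (8), $|\sqrt{a_{l+1}}-\sqrt{u_{l+1}}|\le2v$. Thus $r:=1/\tau_{l+1}=a_{l+1}/s$ satisfies

$$\sqrt r=y+O(v),\qquad\text{that is,}\qquad 4m\sqrt r=j+O(1/\Lambda).$$

For large $\Lambda$, we get $|4m\sqrt r-j|\le\theta$. Since $v/y\le4/\Lambda$, Equation (9) gives

$$z_{l+2}=Z\delta\,(y^{-2}-1)\big(1+O(1/\Lambda)\big)\in\big[1/(2y),\,2/y\big].$$

*The remaining steps.* Lemma 4 applies from the index $l+2$, where $|\zeta_{l+2}|\le K\ln(1/y)$. At most $K\ln(1/y)$ of these steps are unbalanced. Each unbalanced one has $\varphi_i\ge-K$ and $|1-\tau_it|\le e^{Kt}$.

*Cleanliness.* Let $k<i\le k'$, and suppose that $k,\dots,i-1$ are clean. The estimates above and Lemma 3 (i) show that

$$\Theta_i\ge\Theta_k-K/y,\qquad |\pi_i|\le y^{-K}|\pi_k|\ \text{ on }[0,1/2].$$

Since $y\ge v$, it follows from (11) that

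$$\mu_i([v^2,1/2])\le v^{-K}(\varepsilon v)^q,\qquad v\Theta_i\ge q\ln\frac1{\varepsilon v}-K .$$

These constants $K$ do not depend on $q$, $\Lambda$ or $D$. Fix $q$ so large that these bounds and Lemma 3 (ii) imply $\mu_i([v^2,1-v])\le\varepsilon v^2$. Then $i$ is clean. By induction, every index of the cycle is clean.

*Conclusion.* Part (c) has at least $D(m/j+\ln m)$ steps, while $1/y=4m/j$ and $\ln(1/v)=\ln\Lambda+\ln m$. For large $D$, Lemma 4 gives $|\zeta_{k'}|\le K_0v$. Counting the balanced steps gives

$$\Theta_{k'}-\Theta_k\ge(D-K)\frac mj,\qquad |\pi_{k'}(t)|\le|1-t/r|\,e^{-(D-K)(m/j)t}\,|\pi_k(t)|$$

for $t\in[0,1/2]$. Taking $D\ge K+448$ completes the proof. □

**Lemma 7.** *Suppose that stage $m$ begins at an index that is ready at scale $v=1/(\Lambda m)$.*

(i) *We have $v\ge c_0/\sqrt{\kappa_\varepsilon}$, where $c_0>0$ depends only on $s$ and $n$.*

(ii) *If stage $2m$ begins before $N(\varepsilon)$, then its first index is ready at scale $v/2$.*

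**Proof.** (i) Let $k$ be the first index of the stage. It is clean and $|\zeta_k|\le1$. Hence, by (5),

$$c\varepsilon\le cE_k\le\mu_k([0,v^2))\le v^2 .$$

In particular, $\nu([0,v^2))>0$, so $v^2>1/\kappa$. These two bounds prove (i). Choosing $c_*\le c_0/4$, we also obtain $v\ge4w$.

(ii) Consider a sweep that begins at a ready index. Put $x=4m\sqrt t$ and $b_j=4m\sqrt{r_j}$, where $r_j$ is the root that Lemma 6 provides for the cycle $(m,j)$. The factor in (12) is exactly $f_j(x)$.

Apply the first assertion of Lemma 2, with $b_j=j$ for the cycles not yet performed. It shows that, after each cycle, $|\pi|$ on $[0,1/2]$ is no larger than at the start of the sweep. Lemma 6 also restores (10) and increases $\Theta$. By induction, every cycle of the stage begins at a ready index.

For $t\in[v^2/4,1/2]$, we have $x^2\ge4/\Lambda^2$. Let $k'$ be the index reached after the $B$ sweeps. The second assertion of Lemma 2 and the bound $E_k\le1$ give

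$$\mu_{k'}([v^2/4,1/2])\le e^{-B/\Lambda^2}.$$

Each sweep increases $\Theta$ by at least $m$, so

$$\frac v2\,\Theta_{k'}\ge\frac B{2\Lambda}.$$

By (i), $\ln(2/(\varepsilon v))\le K\ln(1/\varepsilon)$. For large $D$, the conditions (11) therefore hold at scale $v/2$. Since $v/2\ge2w$, the index $k'$ is clean at this scale.

It remains to check (10). At scale $v$, we have $|\zeta_{k'}|\le K_0v$, and both masses that define $z_{k'}$ are at least $cE_{k'}$. Passing to scale $v/2$ changes each mass by at most $v^2E_{k'}/4$. The new value of $|\zeta_{k'}|$ is thus at most $K_0v+Kv^2\le4K_0(v/2)$. □

**Theorem 1.** *Let $J\subset(0,2)$ be an interval containing $1$ in its interior. There are $s,n,D$ and constants $c_*,K_*>0$, all depending only on $J$, such that the following hold for every $\varepsilon\in(0,1/2]$.*

(i) *All relaxation parameters of Algorithm 1 lie in $J$.*

(ii) *For every consistent SFP (1) with closed affine sets, and every $x^0\notin\Gamma$ satisfying (7), Algorithm 1 reaches $2p(x^k)\le\varepsilon LR^2$ after*

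$$N(\varepsilon)\le K_*\sqrt{\kappa_\varepsilon}\,\ln(2\kappa_\varepsilon)\,\ln\frac1\varepsilon \tag{13}$$

*iterations. In particular, $N(\varepsilon)=O(\varepsilon^{-1/2}\ln^2(1/\varepsilon))$ even if $\kappa=\infty$.*

**Proof.** Choose $s$ and $n$ as in Remark 1; this gives (i). If $N(\varepsilon)\le B$, then (13) is clear. Otherwise, Lemmas 5 and 7 show that every stage beginning before $N(\varepsilon)$ begins at a ready index. By Lemma 7 (i), such a stage has $m\le\sqrt{\kappa_\varepsilon}/(c_0\Lambda)$. The length of stage $m$ is at most

$$B\sum_{j=1}^m\Big(2n+2+D\Big(\frac mj+\ln m\Big)\Big)\le KDB\,m\ln m .$$

Summing over these powers of two, and adding the warm-up, gives (13). □

Condition (7) is of the kind used for the power method, and it holds whenever $\nu(\{L\})\ge\varepsilon$. Since $L$ is the top of the support of $\nu$, no starting point is excluded in finite dimensions.

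**Corollary 1.** *Let $\mathcal H_1$ be finite-dimensional, let $C$ and $Q$ be affine, and let $x^0\notin\Gamma$. Then $\nu(\{L\})>0$. For every $\varepsilon\le\min\{1/2,\nu(\{L\})\}$, the iterates of Algorithm 1 satisfy*

$$\operatorname{dist}(x^k,\Gamma)^2\le\kappa\varepsilon R^2\qquad\text{for all } k\ge K_*\sqrt\kappa\,\ln(2\kappa)\ln(1/\varepsilon).$$

**Proof.** The measure $\nu$ has finite support in $(0,L]$, and $2p(x^k)\ge(L/\kappa)\|x^k-x^*\|^2$. Apply Theorem 1, and then the monotonicity in (4). □

**Remark 3.** *Theorem 1 also applies to steepest descent. Let $F$ be a convex quadratic with bounded Hessian $M$ and a minimizer $\hat x$, and let*

$$x^{k+1}=x^k-\sigma_k\frac{\|\nabla F(x^k)\|^2}{\langle M\nabla F(x^k),\nabla F(x^k)\rangle}\nabla F(x^k).$$

*Then $M^{1/2}(x^k-\hat x)$ follows (3) with $C=\mathcal H_1$, $A=M^{1/2}$ and $Q=\{0\}$. Suppose that $M^{1/2}(x^0-\hat x)$ satisfies (7). Then prescribed changes of at most one percent to the exact line search give $\|\nabla F(x^k)\|^2\le2\varepsilon L\,(F(x^0)-F(\hat x))$ within the bound (13).*

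## 5. Lower Bounds

In this section, we show that parameters confined to one side of $1$, and bounded away from it, give no acceleration.

**Example 1.** *Let $\mathcal H_1=\mathcal H_2=C=\mathbb R^2$, $Q=\{0\}$ and $A=\operatorname{diag}(1,\kappa^{-1/2})$. Then $\Gamma=\{0\}$, and the self-adaptive schemes of [5–7] all take the form (3).*

**Theorem 2.** *Let $J=[s_1,s_2]\subset(0,2)$ with $1\notin J$. There are $\kappa_0,K_1>0$ and $c_1\in(0,1/4]$, depending only on $J$, with the following property. For every $\kappa\ge\kappa_0$ and every sequence $\{\sigma_k\}\subset J$, Example 1 has a starting point with $\nu(\{L\})\ge c_1/\kappa$ from which (3) satisfies*

$$2p(x^k)\ge\frac1{2\kappa}\,e^{-K_1k/\kappa}LR^2\qquad\text{for all }k\ge0 .$$

*For every $\varepsilon\le c_1/\kappa$, this point satisfies (7), and*

$$N(\varepsilon)\ge\frac{\kappa}{K_1}\ln\frac1{2\kappa\varepsilon}.$$

*For small $\varepsilon$, the choice $\kappa=c_1/\varepsilon$ gives a lower bound of order $1/\varepsilon$.*

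**Proof.** In this proof, constants depend only on $J$. Put $\rho=1/\kappa$ and $Y_k=(x_1^k)^2/(\rho(x_2^k)^2)$. Then

$$\tau_k=\sigma_k\frac{1+Y_k}{\rho+Y_k},\qquad Y_{k+1}=Y_k\frac{(1-\tau_k)^2}{(1-\rho\tau_k)^2}. \tag{14}$$

It suffices to find constants $0<c\le b$ and an orbit with $Y_0\le b$ and $Y_k\ge c$ for all $k$. Indeed, we then have $\tau_k\le2(1+1/c)$. Take $x^0=(\sqrt{\rho Y_0},1)$. For large $\kappa$, we have $L=1$, $R^2\le2$, $\nu(\{1\})\ge c\rho/2$ and $\rho\tau_k\le1/2$. Hence

$$2p(x^k)\ge\rho\prod_{i<k}(1-\rho\tau_i)^2\ge\rho\,e^{-K_1\rho k},$$

which gives all the assertions.

*Case 1: $s_1>1$.* Take $c=(s_1-1)/2$ and $Y_0=b=1$. If $Y_k\ge c\ge\rho$, then (14) gives

$$\sqrt{Y_{k+1}}\ge\sqrt{Y_k}\,\frac{(\sigma_k-1)Y_k+\sigma_k-\rho}{Y_k+\rho}\ge\frac{(s_1-1)Y_k+1/2}{2\sqrt{Y_k}}\ge\sqrt c .$$

*Case 2: $s_2<1$.* Put

$$b=\frac{s_2}{1-s_2},\qquad \bar\tau=2+\frac{8b}{s_1},\qquad c=\frac{s_1}{2\bar\tau},$$

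and take $\kappa$ so large that $\rho\bar\tau\le s_1/2$. Given $Y'\in[c,b]$ and $\sigma\in J$, consider

$$G(\tau)=Y'(1-\rho\tau)^2(\tau-\sigma)-(\tau-1)^2(\sigma-\rho\tau).$$

We have $G(1)>0$ and $G(\bar\tau)\le b\bar\tau-s_1\bar\tau^2/8<0$. Let $\tau\in(1,\bar\tau)$ be a zero of $G$. Then

$$Y=\frac{\sigma-\rho\tau}{\tau-\sigma}\in[c,b],$$

and (14) maps $Y$ to $Y'$. Working backwards from any index $N$, we see that the set of $Y_0$ with $Y_0,\dots,Y_N\in[c,b]$ is nonempty. For large $\kappa$, the maps (14) are continuous on $[c,b]$, so these sets are compact. They decrease with $N$, and any point of their intersection gives the required orbit. □

**Remark 4.** *The exponent $1/2$ in (13) cannot be improved by any choice of stepsizes; this is the classical lower bound for Krylov methods (see [19]). For large $\kappa$ and $k\le c\sqrt\kappa$, Chebyshev's theorem gives $\max_{[1/\kappa,1]}|\pi|\ge1/2$ for every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. By the minimax theorem, a single probability measure on $[1/\kappa,1]$ gives $\pi^2$ an integral of at least $1/4$ for all such $\pi$. Let $\nu$ be its average with the unit mass at $1$. Then (7) holds, and $\int t\pi^2\,d\nu\ge1/(8\kappa)$. Hence $N(\varepsilon)\ge c\sqrt\kappa$ whenever $\varepsilon<1/(8\kappa)$.*

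## 6. Some Concluding Remarks

For affine sets and under condition (7), Theorems 1 and 2 give a theoretical reason for the larger parameter range proposed in [5]. With prescribed relaxations in a compact subinterval of $(0,1)$, the self-adaptive scheme (3) has worst-case complexity of order $\kappa_\varepsilon$, up to a logarithm. Any neighborhood of $1$ allows order $\sqrt{\kappa_\varepsilon}$, up to logarithms, and this is optimal. The iteration itself is unchanged: it remains Fejér monotone and uses no momentum, randomization or spectral estimate.

The analysis is in exact arithmetic, and the constants have not been optimized, so we make no claim about practical performance. The proof uses only that $p$ is a convex quadratic with minimum value zero. It therefore also covers the multiple-sets problem with affine sets, but it gives no acceleration for general convex sets.

Three questions remain open. We have not decided the case where $1$ is an endpoint of $J$. We do not know whether condition (7) can be removed. Finally, our sequence depends on $\varepsilon$, and it would be interesting to find one sequence that serves all tolerances.
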